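# Unimodality as the threshold of tractability for multivariate von Mises distributions on the hypertorus

Claude

*Autonomous unpublished manuscript*

## Abstract

The multivariate von Mises (sine) distribution is a standard model for dependent angles. Its normalization constant is regarded as intractable, which has motivated substitutes such as the inverse stereographic normal distribution. We prove that this obstacle is absent for every unimodal member of the family. Each one can be sampled, and its normalization constant approximated to any relative accuracy, in randomized polynomial time. For bounded concentrations the ordinary Gibbs sampler mixes in $O(n\log n)$ updates in dimension $n$, even on the boundary of the unimodal region. The threshold is sharp: if the interactions may exceed the unimodality bound by any fixed factor greater than one, approximating the constant within a factor $e^n$ is NP-hard.

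## 1 Introduction

A protein conformation is described by many dependent torsion angles, and thus by a point of the hypertorus $\mathbb T_n=[-\pi,\pi[^n$. Such data is commonly modelled by mixtures of toroidal analogues of the normal distribution. To represent clusters, the components should be unimodal. To evaluate the likelihood, their normalization constants are needed.

The article *Shifted inverse stereographic normal distributions as a flexible distribution family on the hypertorus*, cited below as [SISND], builds on Selvitella (2019) to meet both requirements. It sets aside the multivariate von Mises distribution because of its normalization constant and uses normal distributions in the coordinates $\tan(\alpha_i/2)$ instead. It characterizes their unimodality by an eigenvalue bound and restricts learning to that set. The resulting densities vanish whenever one angle is antipodal to its center.

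This suggests a question. Once one has agreed to use only unimodal components, is the von Mises distribution intractable at all?

For two angles the constant is a Bessel series (Singh et al. (2002)). In higher dimensions the literature relies on pseudo-likelihood (Mardia et al. (2008)), on a high concentration approximation (Mardia et al. (2012)), or on Gibbs sampling and variational methods without a running time guarantee (Navarro et al. (2017)). The closest work is Mardia & Voss (2014). They give a unimodality criterion and a rejection sampler for the unimodal case, whose acceptance probability at high concentration is asymptotically at most $2^{-n}$.

The standard results for spin systems do not settle the question either. The criteria of Otto & Reznikoff (2007), Marton (2013) and Bauerschmidt & Bodineau (2019) restrict both ends of the spectrum of the interaction matrix. The running time of Koehler et al. (2022) for Ising models is exponential in the large negative eigenvalues. Unimodality bounds only the positive end, and permits negative eigenvalues of order $n$. The Poincaré criterion of Helffer (1999) and Ledoux (2001) is one-sided. However, the spectral gap of a von Mises law of concentration $\kappa$ is at most $\kappa-\frac12+o(1)$ as $\kappa\to\infty$, while unimodality permits interactions up to $\kappa$. Finally, Ascolani et al. (2024) analyze the Gibbs sampler for log-concave targets, and our densities are not log-concave.

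We show that all unimodal multivariate von Mises distributions are tractable, and that the unimodal region cannot be enlarged by any fixed factor. The central estimate is one dimensional. The sine of a von Mises angle has a density that is unbounded at both endpoints. Nevertheless, under every exponential tilt it satisfies Talagrand's inequality with a constant strictly better than that of the normal distribution $\mathcal N(0,1/\kappa)$.

Section 2 defines the model and states the results. Section 3 gives examples, and section 4 discusses consequences and limitations. The proofs are in the appendices.

## 2 Methods

### 2.1 Multivariate von Mises distribution

**Definition 1 (Multivariate von Mises density).** *Let $\kappa\in\,]0,\infty[^n$, $h\in\mathbb R^n$, and let $\Lambda\in\mathbb R^{n\times n}$ be symmetric with zero diagonal. For $\alpha\in\mathbb T_n$ write $s=(\sin\alpha_1,\dots,\sin\alpha_n)^T$ and set*

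$$
H(\alpha)=\sum_{i=1}^n\kappa_i\cos\alpha_i+h^Ts+\tfrac12s^T\Lambda s,\qquad Z=\int_{\mathbb T_n}e^{H(\alpha)}d\alpha,\qquad f=\frac{e^H}{Z}.
$$

*For $h=0$ we call $f$ the multivariate von Mises density.*

This is the model of Mardia et al. (2008). We omit the mean directions, which only shift the density. The field $h$ makes the family closed under conditioning. In particular, given all other angles, $\alpha_i$ has the univariate von Mises density proportional to

$$
\exp\big(\kappa_i\cos\alpha_i+(h_i+(\Lambda s)_i)\sin\alpha_i\big).\tag{1}
$$

Let $\bar\kappa=1+\max_i\kappa_i$ and

$$
\mathcal U=\{(\kappa,\Lambda)\mid \Lambda\preceq\operatorname{Diag}(\kappa)\}.
$$

For $h=0$, the density has exactly one local maximum if and only if $(\kappa,\Lambda)\in\mathcal U$. Apart from the boundary case this is due to Mardia & Voss (2014); see Lemma 1.

### 2.2 Gibbs sampling

One step of the *Gibbs sampler* chooses $i$ uniformly and redraws $\alpha_i$ from (1). For a density $q$ define

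$$
D_i(q\|f)=\mathbb E_{\alpha\sim q}\,D_{KL}\big(q(\cdot\mid\alpha_{-i})\,\|\,f(\cdot\mid\alpha_{-i})\big).
$$

This is the amount of divergence removed by redrawing $\alpha_i$.

**Theorem 1.** *Let $(\kappa,\Lambda)\in\mathcal U$, $h\in\mathbb R^n$ and $C_0=3\cdot10^5$. Every bounded density $q$ on $\mathbb T_n$ satisfies*

$$
D_{KL}(q\|f)\le C_0\sum_{i=1}^n(1+\kappa_i)\,D_i(q\|f).\tag{2}
$$

*If $\Lambda\preceq(1-\delta)\operatorname{Diag}(\kappa)$ with $0<\delta<1$, then also*

$$
D_{KL}(q\|f)\le\frac1\delta\sum_{i=1}^nD_i(q\|f).\tag{3}
$$

*Let $C=C_0\bar\kappa$, or $C=1/\delta$ in the second case. Started from the product density obtained by setting $\Lambda=0$, the Gibbs sampler is within total variation distance $\varepsilon$ of $f$ after $\lceil Cn\log(n^2\bar\kappa/\varepsilon^2)\rceil$ steps.*

*Proof.* See Appendix C.1. $\square$

### 2.3 Computing the normalization constant

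We count operations on real numbers, including evaluations of elementary functions and of the Bessel function $I_0$, and draws from uniform and univariate von Mises laws (Best & Fisher (1979)). An *$\varepsilon$-approximation* is a random number with relative error at most $\varepsilon$ with probability at least $3/4$. Throughout, $0<\varepsilon<1$.

**Theorem 2.** *Let $(\kappa,\Lambda)\in\mathcal U$.*

*(a) For $h=0$, one can sample from $f$ within total variation distance $\varepsilon$ in time polynomial in $n$, $\log\bar\kappa$ and $\log(1/\varepsilon)$. One can compute an $\varepsilon$-approximation of $Z$ in time polynomial in $n$, $\log\bar\kappa$ and $1/\varepsilon$.*

*(b) For every $h$, one can compute an $\varepsilon$-approximation of $Z$, and of any marginal or conditional density of $f$ at any point, in time polynomial in $n$, $\bar\kappa$ and $1/\varepsilon$.*

*Proof.* See Appendix C.2. $\square$

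### 2.4 Sharpness of the threshold

**Theorem 3.** *For every $\delta>0$ there is a constant $\kappa_0$ such that the following holds for the models with $h=0$, all $\kappa_i=\kappa_0$, and $\Lambda\preceq(1+\delta)\operatorname{Diag}(\kappa)$.*

*(a) Approximating $Z$ within a factor $e^n$ is NP-hard, even if each angle interacts with at most four others. No randomized polynomial time algorithm does so unless $\mathrm{NP}=\mathrm{RP}$.*

*(b) For some of these models and initial laws, the Gibbs sampler needs $e^{\Omega(n)}$ steps to come within total variation distance $1/4$ of $f$.*

*Proof.* See Appendix C.3. $\square$

## 3 Examples

### 3.1 Equal concentrations

If all concentrations equal $\kappa_0$, the unimodal models are exactly those with $\Lambda=\kappa_0(I_n-\Gamma)$ for a correlation matrix $\Gamma$. Theorem 1 gives mixing in $O(n\log n)$ steps, uniformly in $\Gamma$. This includes singular $\Gamma$, for which the high concentration approximation

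$$
Z\approx(2\pi)^{n/2}\det(\operatorname{Diag}(\kappa)-\Lambda)^{-1/2}e^{\sum_i\kappa_i}
$$

is infinite. It also includes $\Gamma$ of rank one, for which $\Lambda$ has the eigenvalue $-(n-1)\kappa_0$.

### 3.2 High concentration

The constant in (3) is optimal. Let $\Lambda\ne0$ and $P=\operatorname{Diag}(\kappa)-\Lambda\succ0$, and take the largest admissible $\delta$. Choose $v\neq0$ with $v^TP^{-1}v=\delta^{-1}\sum_iv_i^2/\kappa_i$.

For the parameters $(\beta\kappa,\beta\Lambda)$ and $h=0$, Laplace's method gives $\beta\operatorname{Var}(v^Ts)\to v^TP^{-1}v$ as $\beta\to\infty$. By Lemma 4, the variance of $s_i$ given the other angles is at most $1/(\beta\kappa_i)$. Hence the variance form (10) of (3) cannot hold for all $\beta$ with a constant below $1/\delta$.

### 3.3 Powers of the inverse stereographic normal density

The unimodal set of [SISND] has a related interpretation. In the coordinates $x_i=\tan(\alpha_i/2)$, the distribution proportional to the $\beta$-th power of its density has density proportional to

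$$
\prod_i(1+x_i^2)^{\beta-1}e^{-\beta x^T\Sigma^{-1}x/2}.
$$

The second derivative of $\log(1+x^2)$ has maximum $2$, attained at $0$. So these densities are log-concave for all $\beta\ge1$ exactly when $\lambda_{\max}(\Sigma)\le1/2$. For the von Mises density the analogous coordinates $s_i$ never give a log-concave law, because the Jacobian is unbounded.

## 4 Conclusion

The multivariate von Mises family is tractable on the set of parameters used for unimodal mixture components. Likelihoods of such mixtures, their marginals and their conditionals can therefore be approximated with guarantees in any dimension. No fixed multiplicative relaxation of the unimodality bound preserves this, unless $\mathrm{NP}=\mathrm{RP}$.

The threshold is sharp for the family as a whole. For one fixed concentration, Lemmas 5 and 6 reach slightly beyond $\mathcal U$, and we do not determine the exact threshold. We have not optimized $C_0$ or run numerical experiments. The results concern the sine model and do not cover cosine interactions.

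## Appendix A Notation

**Notation 1.** *$I_j$ is the modified Bessel function of the first kind, and $A=I_1/I_0$. The quadratic Wasserstein distance is $W_2$. A density $q$ is regular for $p$ if $q/p$ is continuous and lies between two positive constants. We write $Q(s)=\frac12s^T\Lambda s$. On $\mathcal U$ we have $|\Lambda_{ij}|\le\sqrt{\kappa_i\kappa_j}$, so $|Q|\le n^2\bar\kappa/2$ on $[-1,1]^n$.*

**Notation 2.** *For scalars $\kappa>0$ and $h\in\mathbb R$ write*

$$
(\kappa,h)=R(\cos\varphi,\sin\varphi),\qquad|\varphi|<\pi/2,\qquad a=\sin\varphi.
$$

*If $\alpha$ has density proportional to $e^{R\cos(\alpha-\varphi)}$, then $\sin\alpha$ has mean $m=aA(R)$ and density*

$$
\rho(s)=\rho_{\kappa,h}(s)\propto\frac{e^{hs}\cosh(\kappa c)}{c},\qquad c=\sqrt{1-s^2},\quad -1<s<1.
$$

*Its Stein kernel is $\tau(s)=\rho(s)^{-1}\int_s^1(t-m)\rho(t)\,dt$. The kernel is positive, its mean under $\rho$ is the variance of $\rho$, and $\tau/c^2$ lies between two positive constants depending on $\kappa,h$.*

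## Appendix B Lemmas

**Lemma 1.** *If $(\kappa,\Lambda)\in\mathcal U$, then on the set where all $\cos\alpha_i>0$ the function $H$ is strictly concave in $s$, and $f$ has exactly one local maximum. If $h=0$ and $(\kappa,\Lambda)\notin\mathcal U$, then $f$ has at least two.*

*Proof.* By (1), every local maximum has all $\cos\alpha_i>0$. On that set, with $P=\operatorname{Diag}(\kappa)-\Lambda$,

$$
H=\sum_i\kappa_i\Big(\sqrt{1-s_i^2}+\tfrac12s_i^2\Big)+h^Ts-\tfrac12s^TPs.
$$

Each bracket is strictly concave, which proves the first claim. If $h=0$, the Hessian at $0$ is $-P$. If $P\not\succeq0$, a global maximizer therefore has $s\ne0$, and its negative is another one. $\square$

**Lemma 2.** *For $r>0$ we have $1-A(r)<1/(r+\frac34)$.*

*Proof.* The power series give $I_2\le rI_1/4$. Hence $1/A=2/r+I_2/I_1\le2/r+r/4$. For $r\le1$ it follows that

$$
A(r)\ge\frac{4r}{8+r^2}>\frac{4r-1}{4r+3},
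$$

since $8-20r+17r^2-4r^3\ge8-20r+13r^2>0$. This is the claim for $r\le1$.

Put $V=1-A$ and $y=1/(r+\frac34)$. The identity $A'=1-A/r-A^2$ gives $V'=(1-V)/r-2V+V^2$. At a first point $r>1$ with $V=y$ we would have $(y-V)'=(1-y)(2y-1/r)>0$, which is impossible. $\square$

**Lemma 3.** *For $R>0$ define the odd, $2\pi$-periodic function*

$$
Y(t)=\frac{\sin t}{I_0(R)}\int_0^Re^{(r-R)\cos t}I_0(r)\,dr.
$$

*Then $(Y(t)e^{R\cos t})'=R(\cos t-A(R))e^{R\cos t}$. Moreover, for $t,\beta\in\,]-\pi,\pi[$,*

$$
\cos^2\tfrac t2\,\sqrt{1+Y(t)^2}\le1-\tfrac1{120}\sin^2\tfrac t2,\qquad|Y(\pi-\beta)|\le4R\,\big|\sin\tfrac\beta2\big|.\tag{4}
$$

*Proof.* The derivative of $I_0(R)Y(t)e^{R\cos t}$ is

$$
\int_0^R(\cos t-r\sin^2t)e^{r\cos t}I_0(r)\,dr=\Big[re^{r\cos t}\big(I_0(r)\cos t-I_1(r)\big)\Big]_0^R,
$$

because $I_0'=I_1$ and $(rI_1)'=rI_0$. This proves the differential equation.

Let $k=\cos\frac t2$ and $\sigma=|\sin\frac t2|$. Since $(\log I_0)'=A$, Lemma 2 gives, for $0\le v\le R$,

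$$
\frac{I_0(R-v)}{I_0(R)}\le e^{-v}\Big(1+\frac v{R-v+3/4}\Big).
$$

Substitute $r=R-v$ in $Y$ and use $1+\cos t=2k^2$. The Cauchy–Schwarz inequality yields

$$
|Y(t)|\le2\sigma k\left[\frac1{2k^2}+\Big(\int_0^\infty v^2e^{-4k^2v}dv\Big)^{1/2}\Big(\frac43\Big)^{1/2}\right]=\frac\sigma{k^2}\Big(k+\frac1{\sqrt6}\Big).
$$

As $k^2+\sigma^2=1$ and $2/\sqrt6\le49/60$, we obtain

$$
k^4(1+Y^2)\le k^2+\sigma^2\Big(\frac2{\sqrt6}+\frac16\Big)\le1-\frac{\sigma^2}{60}.
$$

Taking square roots proves the first bound.

For the second bound we may assume $\beta\ge0$, so that $Y(\pi-\beta)\ge0$. Integrating the differential equation from $Y(\pi)=0$ gives

$$
\frac{Y(\pi-\beta)}R=\int_0^\beta(A(R)+\cos v)e^{-R(\cos v-\cos\beta)}dv\le\int_0^\beta(1+\cos v)\,dv.
$$

Finally, $1+\cos v\le2\cos\frac v2$ on $[0,\pi]$. $\square$

**Lemma 4 (Stein kernel bound).** *Let $\gamma=1/480$. For all $\kappa>0$, $h\in\mathbb R$ and $|s|<1$,*

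$$
\kappa\,\tau(s)\le1-\gamma(s^2+a^2).
$$

*Proof.* Put $\psi(\alpha)=\big(\cos\varphi-\sin\varphi\;Y(\alpha-\varphi)\big)/R$. By Lemma 3,

$$
\big(\psi(\alpha)e^{R\cos(\alpha-\varphi)}\big)'=-(\sin\alpha-m)e^{R\cos(\alpha-\varphi)}.
$$

Now fix $\alpha=\arcsin s$ and integrate over $[\alpha,\pi-\alpha]$, the arc on which the sine exceeds $s$. With $x=\kappa\cos\alpha$ and $\omega=e^{-x}/(e^x+e^{-x})\le\frac12$, this gives

$$
\kappa\tau(s)=(1-\omega)\,x\psi(\alpha)-\omega\,x\psi(\pi-\alpha).\tag{5}
$$

Set $t=\alpha-\varphi$, $\beta=\alpha+\varphi$, $\sigma=|\sin\frac t2|$ and $b=|\sin\frac\beta2|$. Then

$$
0<x/R=\cos\varphi\cos\alpha=\cos^2\tfrac t2-b^2.
$$

The Cauchy–Schwarz inequality and (4) bound the first term of (5):

$$
x\psi(\alpha)\le\big(\cos^2\tfrac t2-b^2\big)\sqrt{1+Y(t)^2}\le1-\frac{\sigma^2}{120}-b^2.
$$

For the second term, $\cos\varphi>0$ and (4) give

$$
-x\psi(\pi-\alpha)\le\frac xR|Y(\pi-\beta)|\le4xb\le1+4x^2b^2.
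$$

Moreover $4x^2\omega=(1-\omega)4x^2e^{-2x}\le\frac35(1-\omega)$. Inserting these estimates into (5) yields

$$
\kappa\tau(s)\le1-(1-\omega)\Big(\frac{\sigma^2}{120}+\frac25b^2\Big)\le1-\frac{\sigma^2+b^2}{240}.
$$

It remains to note that $s^2+a^2=1-\cos t\cos\beta\le2(\sigma^2+b^2)$. $\square$

The next proof runs the transport argument of Talagrand (1996) and Cordero-Erausquin (2002) in a coordinate adapted to the Stein kernel (compare Fathi (2019)). We perturb the kernel to gain the strict margin needed on the boundary of $\mathcal U$.

**Lemma 5 (Transport inequality).** *For all $\kappa>0$, $h\in\mathbb R$ and every density $q$ regular for $\rho=\rho_{\kappa,h}$,*

$$
D_{KL}(q\|\rho)\ge\frac{\lambda(\kappa)}2W_2^2(q,\rho),\qquad\lambda(\kappa)=\kappa\Big(1+\frac1{288000\,(1+\kappa)}\Big).
$$

*Proof. Step 1: a lower bound for the divergence.* Define

$$
\eta=\frac{\gamma}{300(1+R)},\qquad w=\tau+\eta c^4,\qquad u=-\frac{(w\rho)'}\rho,\qquad\Phi=-\log(w\rho).
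$$

Then $\Phi'=u/w$. Put $\ell=c\tanh(\kappa c)$. From $(\log\rho)'=h+s/c^2-\kappa s\ell/c^2$ we obtain the bounded function

$$
u=s-m+\eta\,(3sc^2-hc^4+\kappa sc^2\ell).\tag{6}
$$

Let $T$ be the increasing map that pushes $\rho$ to $q$, and let $d(x)=\int_x^{T(x)}dt/w(t)$. Regularity implies that $1\mp T(x)$ is comparable to $1\mp x$ near $\pm1$. Since $w$ is comparable to $c^2$, the function $d$ is bounded. Also $w\rho$ vanishes at $\pm1$.

From $q(T)T'=\rho$ we get

$$
\log\frac{q(T)}{\rho(T)}=\Phi(T)-\Phi-\log(1+wd')\ge\Phi(T)-\Phi-wd'.
$$

Integrate against $\rho$, and integrate the last term by parts. The boundary terms vanish, so

$$
D_{KL}(q\|\rho)\ge\int B(x,T(x))\rho(x)\,dx,\qquad B(x,y)=\int_x^y\frac{u(t)-u(x)}{w(t)}\,dt.
$$

It suffices to prove $B(x,y)\ge\lambda(\kappa)(y-x)^2/2$.

*Step 2: pointwise estimates.* Since $z\operatorname{sech}^2z\le\tanh z$ for $z\ge0$, we have $sc^2\ell'\ge-2s^2\ell$. Furthermore $\ell\le1$ and $\kappa\ell\ge\kappa c-1\ge\kappa-\kappa s^2-1$. Write $N=1+\eta\kappa$ and $E(s)=s^2+a^2$. Differentiating (6) gives

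$$
\begin{aligned}
u'(s)&\ge1+\eta\big(3-9s^2-4R|as|+\kappa(1-5s^2)\ell\big)\\
&\ge1+\eta\big(2+\kappa-(9+8R)E(s)\big)\\
&\ge N+2\eta-0.03\,\gamma E(s)>0.
\end{aligned}
$$

Lemma 4 gives $\kappa w(t)\le N-\gamma E(t)$, and this upper bound lies in $[\frac12,2]$. Hence, for all $r,t\in\,]-1,1[$,

$$
\frac{u'(r)}{\kappa w(t)}\ge1+\frac{2\eta+\gamma E(t)-0.03\,\gamma E(r)}{N-\gamma E(t)}\ge1+\eta+\frac\gamma2E(t)-0.06\,\gamma E(r).\tag{7}
$$

*Step 3: averaging.* Let $U_1\le U_2$ be the order statistics of two independent uniform variables on $[0,1]$. Put $r=x+U_1(y-x)$ and $t=x+U_2(y-x)$. Then

$$
B(x,y)=\frac{(y-x)^2}2\,\mathbb E\frac{u'(r)}{w(t)}.
$$

We have $\mathbb Er^2=(3x^2+2xy+y^2)/6$ and $\mathbb Et^2=(x^2+2xy+3y^2)/6$. Thus $4\mathbb Et^2-\mathbb Er^2=(x^2+6xy+11y^2)/6\ge0$. Averaging (7) therefore gives

$$
\mathbb E\frac{u'(r)}{\kappa w(t)}\ge1+\eta+\frac{\gamma a^2}4.
$$

If $a^2\le3/4$, then $R\le2\kappa$ and $\eta\ge\gamma/(600(1+\kappa))$. Otherwise $\gamma a^2/4$ exceeds that same quantity. Since $600/\gamma=288000$, the proof is complete. $\square$

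To pass to $n$ dimensions we move one coordinate at a time along a triangular transport map, a device taken from Ascolani et al. (2024). The one-sided hypothesis has the form used by Helffer (1999) and Ledoux (2001).

**Lemma 6.** *Suppose $\Lambda\preceq\operatorname{Diag}(\vartheta_i\lambda(\kappa_i))$ with $0<\vartheta_i<1$. Let $p$ be the density of $s$ under $f$. Every density $q$ on $]-1,1[^n$ with $q/p$ bounded satisfies*

$$
D_{KL}(q\|p)\le\sum_i\frac{D_i(q\|p)}{1-\vartheta_i}.
$$

*Proof.* Both sides are continuous under bounded almost everywhere convergence of $q/p$, so we may assume that $q$ is regular for $p$. With $\rho_i=\rho_{\kappa_i,h_i}$ we have $p(x)\propto e^{Q(x)}\prod_i\rho_i(x_i)$. All expectations below are over $x\sim q$.

Let $T$ be the Knothe–Rosenblatt map from $q$ to $p$. Its component $T_i$ depends on $x_1,\dots,x_i$ and is an increasing $C^1$-diffeomorphism in $x_i$. Moreover $q(x)=p(T(x))\prod_i\partial_iT_i$. Put

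$$
\Delta=T(x)-x,\qquad J_i=\partial_iT_i\cdot\rho_i(T_i)/\rho_i(x_i).
$$

By regularity each $\log J_i$ is bounded, and

$$
D_{KL}(q\|p)=\mathbb E\Big[\sum_i\log J_i+\Delta^T\Lambda x+Q(\Delta)\Big].\tag{8}
$$

Fix $x_{-i}$. Let $q_i$ and $p_i$ be the conditional densities of the $i$-th coordinate, and let $r_i$ be the image of $q_i$ under $x_i\mapsto T_i(x)$. Because $\Lambda_{ii}=0$, we have $p_i=\rho_{\kappa_i,h_i+(\Lambda x)_i}$. Both $q_i$ and $r_i$ are regular for $p_i$.

Write $a_i=\mathbb ED_{KL}(q_i\|p_i)=D_i(q\|p)$ and $b_i=\mathbb ED_{KL}(r_i\|p_i)$. The identity $r_i(T_i)\partial_iT_i=q_i(x_i)$ gives

$$
a_i-b_i=\mathbb E\big[\log J_i+\Delta_i(\Lambda x)_i\big].
$$

Comparison with (8) shows that

$$
D_{KL}(q\|p)=\sum_i(a_i-b_i)+\mathbb EQ(\Delta)\le\sum_i\Big(a_i-b_i+\frac{\vartheta_i\lambda(\kappa_i)}2\mathbb E\Delta_i^2\Big).\tag{9}
$$

Increasing maps are optimal on the line, so $\mathbb E[\Delta_i^2\mid x_{-i}]=W_2^2(q_i,r_i)$. By the triangle inequality,

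$$
W_2^2(q_i,r_i)\le\frac{W_2^2(q_i,p_i)}{1-\vartheta_i}+\frac{W_2^2(r_i,p_i)}{\vartheta_i}.
$$

Lemma 5 now yields $\frac12\vartheta_i\lambda(\kappa_i)\mathbb E\Delta_i^2\le\vartheta_ia_i/(1-\vartheta_i)+b_i$. The terms $b_i$ cancel in (9), and the claim follows. $\square$

We also use two known results.

**Lemma 7 (Lovász & Vempala (2006)).** *Given an evaluation oracle for a concave $L$-Lipschitz function $F$ on $[-1,1]^d$, one can sample from the density proportional to $e^F$ within total variation distance $\varepsilon$ in time polynomial in $d$, $\log(2+L)$ and $\log(1/\varepsilon)$.*

The approximate maximizer needed to start their algorithm can be found by the ellipsoid method.

**Lemma 8 (Alimonti & Kann (2000), with the PCP theorem).** *There is $\varepsilon_0>0$ such that approximating the size of a maximum cut of a cubic graph on $N$ vertices within $\varepsilon_0N$ is NP-hard.*

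## Appendix C Proofs of the main theorems

### C.1 Proof of Theorem 1

In Lemma 6 choose $\vartheta_i=\kappa_i/\lambda(\kappa_i)$ for (2), and $\vartheta_i=1-\delta$ for (3). The numbers $C_i=1/(1-\vartheta_i)\ge1$ are then at most $C_0(1+\kappa_i)$ and equal to $1/\delta$, respectively.

To return to the torus, encode $\alpha_i$ by $s_i$ and $e_i=\operatorname{sign}\cos\alpha_i$. Under $f$ the signs are independent given $s$, and the law of $e_i$ depends only on $s_i$. The chain rule gives $D_i(q\|f)=X_i+X_i'$, where

$$
\begin{aligned}
X_i&=\mathbb E_qD_{KL}\big(q(s_i\mid\alpha_{-i})\,\|\,p(s_i\mid s_{-i})\big),\\
X_i'&=\mathbb E_qD_{KL}\big(q(e_i\mid s,e_{-i})\,\|\,f(e_i\mid s_i)\big).
\end{aligned}
$$

Let $\tilde q$ be the density of $s$ under $q$. Convexity of the divergence gives $D_i(\tilde q\|p)\le X_i$. Lemma 6, together with the tensorization of entropy for the product law of the signs, yields

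$$
D_{KL}(q\|f)=D_{KL}(\tilde q\|p)+\mathbb E_qD_{KL}\big(q(e\mid s)\|f(e\mid s)\big)\le\sum_i(C_iX_i+X_i').
$$

This proves (2) and (3).

Redrawing $\alpha_i$ lowers the divergence by $D_i(q\|f)$. By convexity, one Gibbs step multiplies it by at most $1-1/(Cn)$. The initial divergence is at most $2\max|Q|\le n^2\bar\kappa$. Pinsker's inequality gives the mixing bound. $\square$

Let $\mathbb E_i$ denote conditional expectation under $f$ given $\alpha_{-i}$. Taking $q=(1+tg)f$ with $g$ bounded and centered, and letting $t\to0$, gives the variance form

$$
\operatorname{Var}_f(g)\le\sum_iC_i\,\|g-\mathbb E_ig\|^2_{L^2(f)}.\tag{10}
$$

By density it holds for all $g\in L^2(f)$.

### C.2 Proof of Theorem 2

*Step 1: sampling for $h=0$.* To remove the polynomial dependence on $\bar\kappa$, we update all highly concentrated angles together. With $P=\operatorname{Diag}(\kappa)-\Lambda\succeq0$,

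$$
H(\alpha)-H(0)=-\tfrac12\sum_i\kappa_i(1-\cos\alpha_i)^2-\tfrac12s^TPs\le0.\tag{11}
$$

On the box $U=\{\max_i|\alpha_i|\le1/(n\bar\kappa)\}$ we have $H\ge H(0)-1$. Put $M=e(\pi n\bar\kappa)^n$. Then the uniform density on $U$ is at most $Mf$, and every measurable set $S$ has probability $f(S)\le M\sup_Se^{H-H(0)}$.

Let $\kappa_*=C_1n^2\log(M/\varepsilon)$ for a large absolute constant $C_1$, and define

$$
\mathcal L=\{i\mid\kappa_i>\kappa_*\},\qquad G=\{\alpha\mid|\alpha_i|\le n^{-1/2}\text{ for all }i\in\mathcal L\}.
$$

If $\mathcal L$ is empty, Theorem 1 suffices. Otherwise (11) gives $f(G^c)\le Me^{-\kappa_*/(18n^2)}$.

Consider the chain that chooses uniformly among the block $\mathcal L$ and the single indices outside it, and redraws the chosen angles conditionally on the rest. Let $\mathbb E_{\mathcal L}$ be conditional expectation given the angles outside $\mathcal L$. Apply (10) to $\mathbb E_{\mathcal L}g$. The terms with $i\in\mathcal L$ vanish. For the others,

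$$
\|(1-\mathbb E_i)\mathbb E_{\mathcal L}g\|\le\|g-\mathbb E_ig\|+\|g-\mathbb E_{\mathcal L}g\|.
$$

Since $\operatorname{Var}(g)=\|g-\mathbb E_{\mathcal L}g\|^2+\operatorname{Var}(\mathbb E_{\mathcal L}g)$, we obtain

$$
\operatorname{Var}(g)\le3nC_0(1+\kappa_*)\Big(\|g-\mathbb E_{\mathcal L}g\|^2+\sum_{i\notin\mathcal L}\|g-\mathbb E_ig\|^2\Big).
$$

The transition operator is an average of at most $n$ orthogonal projections. It is therefore positive semidefinite, with spectral gap $\Omega(1/(n^2\kappa_*))$. Started uniformly on $U$, the chain is within $\varepsilon/3$ of $f$ after $t_*=O(n^2\kappa_*\log(M/\varepsilon))$ steps.

Its density is at most $Mf$ at all times. Conditioning every block update on $G$ thus changes the output law by at most $t_*Mf(G^c)$. This is below $\varepsilon/3$ if $C_1$ is large enough.

In the coordinates $(s_i)_{i\in\mathcal L}$, a conditioned block update has density proportional to $e^HJ$ on a cube, where

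$$
J=\prod_{i\in\mathcal L}\frac1{\cos\alpha_i},\qquad1\le J\le\Big(1-\frac1{2n}\Big)^{-n}\le2.
$$

By Lemma 1, $H$ is concave on this cube. Its Lipschitz constant there is polynomial in $n$ and $\bar\kappa$. We sample from the density proportional to $e^H$ by Lemma 7 and accept with probability $J/2\ge1/2$. With $O(\log(t_*/\varepsilon))$ attempts, this implements the update within distance $\varepsilon/(3t_*)$. The sampling claim follows.

*Step 2: reducing $Z$ to sampling.* We use the standard product estimator, as in Jerrum & Sinclair (1993). Let $f_t$ and $e^{z(t)}$ be the density and normalization constant with $t\Lambda$ in place of $\Lambda$. These models lie in $\mathcal U$ for $0\le t\le1$, and

$$
e^{z(0)}=\prod_i2\pi I_0\Big(\sqrt{\kappa_i^2+h_i^2}\Big),\qquad e^{z(t+v)-z(t)}=\mathbb E_{f_t}e^{vQ}.
$$

Suppose $0=t_0<\dots<t_N=1$ is a schedule in which every step from $t$ to $t+v$ satisfies

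$$
\frac{\mathbb E_{f_t}e^{2vQ}}{(\mathbb E_{f_t}e^{vQ})^2}=e^{z(t+2v)-2z(t+v)+z(t)}\le e.\tag{12}
$$

Estimate each ratio by the mean of $k=\lceil32N/\varepsilon^2\rceil$ independent samples. The product of the estimates is unbiased, with relative variance at most $(1+2/k)^N-1\le\varepsilon^2/8$. By Chebyshev's inequality it fails with probability at most $1/8$. Using samples of total variation accuracy $1/(8kN)$ adds at most $1/8$.

*Step 3: the schedule for (a).* For $h=0$, symmetry gives $\mathbb E_{f_t}s_i=0$ and $z'(0)=0$. For $0<t<1$ we may use (10) with $C_i=1/(1-t)$. By Lemma 4 this gives $\mathbb E_{f_t}s_i^2\le1/((1-t)\kappa_i)$. Since $z$ is convex,

$$
0\le z'(t)=\mathbb E_{f_t}Q\le\frac12\sum_i\kappa_i\mathbb E_{f_t}s_i^2\le\frac n{2(1-t)}.
$$

Take steps $v=(1-t)/(4n)$. The exponent in (12) is at most $vz'(t+2v)\le1/4$. Once $1-t\le1/(n^2\bar\kappa)$, step directly to $1$. In this last step $|vQ|\le1/2$, which also implies (12). The schedule has $N=O(n\log(2n\bar\kappa))$ steps, so Step 1 proves (a).

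*Step 4: proof of (b).* Use $N=\lceil n^2\bar\kappa\rceil$ equal steps, so that $|vQ|\le1/2$, and sample by Theorem 1. This approximates $Z$.

A marginal density is an explicit factor times $Z'/Z$, where $Z'$ is the normalization constant of the remaining angles with a modified field. Principal submatrices of $P$ are positive semidefinite, so that model also lies in $\mathcal U$. Conditional densities are ratios of marginal densities. Taking medians of repeated runs controls the joint failure probability. $\square$

### C.3 Proof of Theorem 3

We may assume that $\delta\le1$ is rational. Put

$$
\theta=1+\delta/2,\qquad y_*=1-\theta^{-2},\qquad F_*=\theta+\theta^{-1}>2.
$$

All models below have $\kappa_0\ge1$ and $|\partial_iH|\le3\kappa_0$. Integrating over a box of side $1/\kappa_0$ centered at a maximizer, and over the whole torus, gives

$$
|\log Z-\max H|\le n(2+\log\kappa_0).\tag{13}
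$$

**(a)** We use two-phase gadgets to encode a cut, in the manner of Sly (2010). Here a bimodal pair of angles suffices. Given a cubic graph with $N$ vertices and edge set $\mathcal E$, assign angles $\alpha_v,\alpha_v'$ to each vertex, so that $n=2N$. For rational $0<\eta\le\delta/6$ let

$$
\frac H{\kappa_0}=\sum_v\big(\cos\alpha_v+\cos\alpha_v'+\theta\sin\alpha_v\sin\alpha_v'\big)-\eta\sum_{uv\in\mathcal E}\sin\alpha_u\sin\alpha_v.
$$

Then $\|\Lambda\|\le\kappa_0(\theta+3\eta)\le(1+\delta)\kappa_0$, and each angle has at most four neighbors.

For fixed $s_v=\sin\alpha_v$, the maximum of the bracket is $F(s_v^2)$, where

$$
F(y)=\sqrt{1-y}+\sqrt{1+\theta^2y}.
$$

We have $F'(y_*)=0$, $F(y_*)=F_*$ and $F''\le-1/4$. Let $\sigma_v\in\{\pm1\}$ be the sign of $s_v$, chosen arbitrarily at zero, and put $d_v=|s_v-\sigma_v\sqrt{y_*}|$. Then

$$
F(s_v^2)\le F_*-\frac{y_*d_v^2}8,\qquad|s_us_v-y_*\sigma_u\sigma_v|\le d_u+d_v.
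$$

Also $3\eta d-y_*d^2/8\le18\eta^2/y_*$ for all $d$. If $\mathrm{mc}$ is the size of a maximum cut, it follows that

$$
0\le\frac{\max H}{\kappa_0}-NF_*-\eta y_*\big(2\,\mathrm{mc}-|\mathcal E|\big)\le\frac{18\eta^2N}{y_*}.
$$

The lower bound comes from setting $s_v=\pm\sqrt{y_*}$ according to a maximum cut.

By (13), an approximation of $Z$ within a factor $e^n$ determines $\mathrm{mc}$ up to

$$
N\left(\frac{9\eta}{y_*^2}+\frac{3+\log\kappa_0}{\kappa_0\,\eta\,y_*}\right).
$$

Choose first $\eta$ small and then the integer $\kappa_0$ large, both depending only on $\delta$. The error is then below $\varepsilon_0N$, and Lemma 8 applies.

**(b)** Let $\Lambda_{ij}=\theta\kappa_0/n$ for $i\ne j$. At the point where all $\alpha_i=\arcsin\sqrt{y_*}$, we have $H\ge\kappa_0(nF_*/2-1)$. On $S=\{|\sum_is_i|\le1\}$, we have $H\le\kappa_0(n+1)$. By (13),

$$
f(S)\le\exp\big(-\kappa_0n(F_*/2-1)+2\kappa_0+n(4+\log\kappa_0)\big).
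$$

This is $e^{-\Omega(n)}$ once $\kappa_0$ is large enough.

Start the Gibbs sampler from $f$ conditioned on $\{\sum_is_i>1\}$. By symmetry this set has probability $(1-f(S))/2$. One step changes $\sum_is_i$ by at most $2$, so the chain can leave the set only through $S$. It does so within $t$ steps with probability at most $2t\,f(S)/(1-f(S))$. Its distance from $f$ therefore exceeds $1/4$ for $e^{\Omega(n)}$ steps. $\square$
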